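# Oscillation of an Implicit Algorithm for Split Fixed Point and Convex Feasibility Problems: An Integrability Criterion and Almost Sure Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the path of the implicit algorithm of Guo, Kang, and Kwun. Its regularizer is a strongly monotone mapping $G=B-\zeta f$, where $B$ is strongly positive and $f$ is a contraction, not necessarily smooth. In a real Hilbert space of dimension at least three, we show that three properties are equivalent: the path has finite quadratic variation for every consistent split problem; $G$ satisfies the Frobenius integrability condition; the limit is always the unique minimizer of one fixed function over the solution set. When they fail, some split feasibility problem gives infinite $r$-variation for an $r>2$.

Suppose next that the space is separable and that $G$ is a Lipschitz compact perturbation of a self-adjoint strongly positive operator, as is always true in finite dimensions. Then, for each fixed consistent problem, a nondegenerate Gaussian shift of $G$ almost surely gives finite $r$-variation for all $r>2$. For affine $f$, this compactness condition is also necessary.

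## 1. Introduction

Many reconstruction tasks in imaging and signal processing impose one constraint on an unknown and another on its measurements. Censor and Elfving [1] formalized this as the split feasibility problem
$$x\in C,\qquad Ax\in Q,\tag{1}$$
where $C\subset H_1$ and $Q\subset H_2$ are closed convex sets in Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. Byrne's CQ algorithm [2],
$$x^{k+1}=P_C\big(x^k-\delta A^*(I-P_Q)Ax^k\big),\tag{2}$$
converges only weakly in general. The classical remedy is Tikhonov's method,
$$\min_{x\in C}\ \tfrac12\|(I-P_Q)Ax\|^2+\tfrac t2\|x\|^2.\tag{3}$$
For a consistent problem, its solutions converge strongly as $t\to0$ to the minimum-norm solution of (1); see Xu [3].

Guo, Kang, and Kwun [4] added the constraints $Ux=x$ and $VAx=Ax$, with $U$ and $V$ nonexpansive. Following the schemes of Browder [5], Moudafi [6], and Marino and Xu [7], they considered
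$$x_t=t\zeta f(x_t)+(I-tB)\,UP_C\big(x_t-\delta A^*(I-VP_Q)Ax_t\big).\tag{4}$$
They proved that $x_t$ converges strongly to the solution of a variational inequality over the solution set $\Omega$. Here $G=B-\zeta f$ replaces the gradient of the penalty in (3), and $G$ need not be a gradient. We ask for which $G$ the convergence remains as orderly as in Tikhonov's method.

There is no uniform rate of convergence, even for linear problems. As in ergodic theory [8], the natural substitute is a bound on oscillation. If $B=I$ and $f$ is constant, an argument of Halpern [9] gives
$$\sum_i\|x_{t_{i+1}}-x_{t_i}\|^2\le \operatorname{dist}(x^*,\Omega)^2\tag{5}$$
for every monotone sequence $\{t_i\}$, where $Gx^*=0$. Thus the path makes only $O(\varepsilon^{-2})$ moves of size $\varepsilon$; compare Kohlenbach [10]. Its length may still be infinite [11].

For general contractions, rates of metastability were obtained by Körnlein [12], Kohlenbach and Pinto [13], and Firmino and Leuştean [14]. The analogue of (5) for nested Galerkin solutions is called quasi-orthogonality. Feischl [15] and Feischl and Niederkofler [16] proved relaxed versions of it, and Gantumur [17] gave an infinite-dimensional indefinite example in which the full version fails. These results do not decide whether a given regularizer satisfies a bound like (5).

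We answer this question as follows.

1. If $\dim H_1\ge3$, then (5) holds up to a constant for all consistent problems exactly when $G$ is integrable in the sense of Frobenius. Equivalently, the limit of (4) is always the unique minimizer of a fixed function over $\Omega$. For every other $G$, the exponent $2$ is exceeded by a positive amount (Theorem 11). This happens already in $\mathbb R^3$, for linear contractions of arbitrarily small norm.
2. Under a compactness assumption, which is automatic in finite dimensions, such behavior is exceptional. For a fixed consistent problem in a separable space, almost every shift $G-u$ gives finite $r$-variation for all $r>2$. In $\mathbb R^d$ we also bound the Hausdorff dimension of the exceptional set. For affine $f$, the assumption cannot be weakened (Theorem 14).

Several ingredients have precedents. The link between integrability, absence of cycles, and a function to be optimized is classical in revealed preference theory [18, 19]; what is new in Theorem 11 is its equivalence with the oscillation bounds. Superposing ever smaller helices goes back to Nash [20]. The curves we construct are close relatives of the vertical curves of dimension greater than two that Antonelli and Young [21] found in the Heisenberg group. Here the plane field is arbitrary and only Lipschitz. The doubling argument and the triangular matrices in the proof of Theorem 14 are in the spirit of [15, 17].

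## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $P_E$ is the metric projection onto $E$, and $\mathcal B(x,\rho)$ is a closed ball. Lebesgue measure is written $|\cdot|$.

**Definition 1.** A mapping $G:H\to H$ is *$\mu$-strongly monotone*, $\mu>0$, if $\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. A bounded linear operator with this property is *strongly positive* with coefficient $\mu$. It need not be self-adjoint.

Recall that a strongly monotone Lipschitz mapping is a bijection.

**Definition 2.** Let $y=\{y_t\}$ be a family in $H$ indexed by a set of real numbers. For $r\ge1$, its *$r$-variation* is
$$\operatorname{Var}_r(y)=\sup_{t_0<\dots<t_n}\Big(\sum_i\|y_{t_{i+1}}-y_{t_i}\|^r\Big)^{1/r}.$$
Its *number of $\varepsilon$-fluctuations* $N_\varepsilon(y)$ is the supremum of the $n$ for which there are $t_1<s_1\le\dots\le t_n<s_n$ with $\|y_{s_i}-y_{t_i}\|\ge\varepsilon$ for all $i$.

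The seminorm $\operatorname{Var}_r$ is nonincreasing in $r$, and $N_{2\varepsilon}(y+y')\le N_\varepsilon(y)+N_\varepsilon(y')$. Moreover,
$$\varepsilon^rN_\varepsilon(y)\le\operatorname{Var}_r(y)^r\le\sum_{j\in\mathbb Z}2^{(j+1)r}N_{2^j}(y).\tag{6}$$
So a bounded family with $N_\varepsilon=O(\varepsilon^{-q})$ has finite $r$-variation for all $r>q$.

**Definition 3.** A strongly monotone Lipschitz mapping $G$ is *integrable* if, for every finite-dimensional subspace $E$, the mapping $g=P_EG|_E$ satisfies
$$\langle Dg(x)v,w\rangle=\langle Dg(x)w,v\rangle\quad\text{for all }v,w\in E\cap g(x)^\perp\tag{7}$$
at almost every $x\in E$.

The derivative exists almost everywhere by Rademacher's theorem. With $\vartheta=\langle g(x),dx\rangle$, condition (7) says that $d\vartheta$ vanishes on $\ker\vartheta$. In $\mathbb R^3$ it reads $\langle g,\operatorname{curl}g\rangle=0$.

**Definition 4** (see [22]). A mapping $D:H\to H$ is *Lipschitz compact* if $\{(Dx-Dy)/\|x-y\|:x\ne y\}$ is relatively compact.

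A Lipschitz mapping followed by a compact linear operator is an example.

**Lemma 5** (see [23, 24]). *Let $\varphi(\xi,y)\in\mathbb R^k$ be locally Lipschitz on an open subset of $\mathbb R^k\times\mathbb R$. If the Lie brackets of the fields $X_i=\partial_{\xi_i}+\varphi_i\partial_y$ vanish almost everywhere, then their local flows commute. Consequently, each point lies on the graph of a locally unique $C^1$ solution of $\nabla Y(\xi)=\varphi(\xi,Y(\xi))$.*

**Lemma 6** (see [25, Chapter 6]). *Let $\sigma$ be a locally finite Borel measure on $\mathbb R^k$, and let $0\le\alpha\le k$. Then $\sigma(\mathcal B(u,\varepsilon))=O(\varepsilon^\alpha)$ as $\varepsilon\to0$, for all $u$ outside a set of zero $\alpha$-dimensional Hausdorff measure.*

The next lemma is classical.

**Lemma 7.** *Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and put $F=I-T$. Let $G$ be $\mu$-strongly monotone and Lipschitz. For $t>0$ and $u\in H$, the equation*
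$$Fz+t(Gz-u)=0\tag{8}$$
*has a unique solution $z_t(u)$, which is $(1/\mu)$-Lipschitz in $u$. Write $z_t=z_t(0)$. For $p\in\operatorname{Fix}(T)$ and $t<s$,*
$$\|z_t-p\|\le\frac{\|Gp\|}{\mu},\qquad \langle Gz_s,z_t-z_s\rangle\ge0,\qquad \|z_t-z_s\|\le\frac{s-t}{\mu t}\|Gz_s\|.\tag{9}$$
*As $t\to0$, $z_t$ converges strongly to the unique $p^\dagger\in\operatorname{Fix}(T)$ such that*
$$\langle Gp^\dagger,y-p^\dagger\rangle\ge0\quad\text{for all }y\in\operatorname{Fix}(T).\tag{10}$$

*Proof.* The mapping $F/t+G$ is Lipschitz and $\mu$-strongly monotone, which gives the first assertion. The first bound in (9) follows from $p=z_t(Gp)$. Monotonicity of $F$ gives
$$(s-t)\langle Gz_s,z_t-z_s\rangle\ge t\mu\|z_t-z_s\|^2,$$
and hence the other two bounds.

It also gives $\langle Gz_t,z_t-p^\dagger\rangle\le0$, so $\mu\|z_t-p^\dagger\|^2\le\langle Gp^\dagger,p^\dagger-z_t\rangle$. Since $Fz_t\to0$, the weak cluster points of $z_t$ are fixed points, by demiclosedness. Now (10) yields $z_t\to p^\dagger$. ∎

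## 3. Main Results

Let $B$ be strongly positive on $H_1$ with coefficient $\bar\gamma$, let $f:H_1\to H_1$ be a $\kappa$-contraction, and let $0<\zeta<\bar\gamma/\kappa$. Put
$$G=B-\zeta f,\qquad\mu=\bar\gamma-\zeta\kappa,\qquad L=\|B\|+\zeta\kappa,\qquad\bar t=\tfrac12\min\{1,\mu/L^2\}.$$
Then $G$ is $\mu$-strongly monotone and $L$-Lipschitz. We denote its zero by $x^*$.

A *split problem* consists of the following data:

- a Hilbert space $H_2$ and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$;
- a bounded linear operator $A:H_1\to H_2$ and a step $\delta\in(0,1/\|A\|^2)$;
- nonexpansive mappings $U:C\to C$ and $V:Q\to Q$.

It is *consistent* if $\Omega=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(V)\}$ is nonempty. In that case
$$T=UP_C\big(I-\delta A^*(I-VP_Q)A\big)$$
is nonexpansive on $H_1$ and $\operatorname{Fix}(T)=\Omega$, by the computations in [4, (29), (39), (44)]. We use the notation of Lemma 7 for this $T$.

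**Algorithm 8.** For $t\in(0,\bar t\,]$, define $x_t$ by
$$x_t=\Phi_tx_t,\qquad\Phi_t=t\zeta f+(I-tB)T.\tag{11}$$
We write $x=\{x_t\}$ and $z=\{z_t\}$, both indexed by $(0,\bar t\,]$. Replacing $f$ by $f+u/\zeta$, and thus $G$ by $G-u$, gives the paths $x(u)$ and $z(u)$.

**Remark 9.** We have $\|I-tB\|\le(1-2t\bar\gamma+t^2L^2)^{1/2}\le1-t\bar\gamma+t^2L^2/2$. Hence $\Phi_t$ is a $(1-\mu t/2)$-contraction for $t\le\bar t$, and (11) is well defined whether or not $B$ is self-adjoint.

**Lemma 10.** *There is a constant $K=K(\mu,L)$ such that, for every consistent problem and every $p\in\Omega$,*
$$\|x_t-z_t\|\le Kt\|Gp\|,\qquad\operatorname{Var}_2(x-z)\le K\|Gp\|.$$
*In particular, $x_t\to p^\dagger$.*

*Proof.* Put $R=\|Gp\|$. Since $\Phi_tp-p=-tGp$, we have $\|x_t-p\|\le2R/\mu$. Hence $\|Gx_t\|$ and $\|Gz_t\|$ are at most $KR$.

Equation (11) can be written as $(I-tB)Fx_t=-tGx_t$. As $t\|B\|\le1/2$, this gives $\|Fx_t\|\le KtR$. It also gives $x_t=z_t(BFx_t)$, and the first estimate follows.

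For $t<s$,
$$\|x_t-x_s\|\le\frac2{\mu t}\|\Phi_tx_s-\Phi_sx_s\|=\frac{2(s-t)}{\mu t}\|Gx_s-BFx_s\|.$$
Together with (9), this shows that $w=x-z$ satisfies $\|w_s-w_t\|\le KR\min\{s,(s-t)/t\}$. Considering $t\ge s/2$ and $t<s/2$ separately, we see that the square of this minimum is at most $2(s-t)$. Summing proves the second estimate. ∎

We can now characterize the regularizers for which (5) survives.

**Theorem 11.** *Suppose that $\dim H_1\ge3$. The following are equivalent.*

*(a) $G$ is integrable.*

*(b) There is a constant $K$ such that $\operatorname{Var}_2(x)\le K\operatorname{dist}(x^*,\Omega)$ for every consistent split problem.*

*(c) $\operatorname{Var}_r(x)<\infty$ for every consistent split problem and every $r>2$.*

*(d) There is a function $\Psi:H_1\to\mathbb R$ such that, for every consistent split problem, $\lim_{t\to0}x_t$ is the unique minimizer of $\Psi$ over $\Omega$.*

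*If these conditions hold, $K$ can be chosen to depend only on $\mu$ and $L$. If they fail, then $\operatorname{Var}_r(x)=\infty$ for some $r>2$ and some consistent problem with $H_2=H_1\times\mathbb R$, $Ax=(x,0)$, $C=H_1$, $U=I$, and $V=I$.*

*Proof.* Clearly (b) implies (c). Step 1 shows that (a) implies (b) and (d). In Steps 2–6 we assume that (a) fails, and we refute (d) and (c).

*Step 1: a potential.* Fix a unit vector $\xi_0$, and put $\ell=L/\mu$. Let $E$ be a finite-dimensional subspace containing $x^*$ and $\xi_0$, with $\dim E\ge3$. Put $g=P_EG|_E$. For $\xi\in E\setminus\{0\}$ and $y\in\mathbb R$, set
$$b(\xi,y)=e^{-y}g(x^*+e^y\xi),\qquad\varphi=-\frac{b}{\langle b,\xi\rangle}.$$
Then $\|b\|\le L\|\xi\|$, $\langle b,\xi\rangle\ge\mu\|\xi\|^2$, and $b$ is $2L\|\xi\|$-Lipschitz in $y$. Therefore
$$\langle\varphi,\xi\rangle=-1,\qquad\|\varphi\|\le\frac{\ell}{\|\xi\|},\qquad\|\varphi(\xi,y)-\varphi(\xi,y')\|\le\frac{4\ell^2}{\|\xi\|}|y-y'|.\tag{12}$$

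The form $dy-\langle\varphi,d\xi\rangle$ is a positive, locally Lipschitz multiple of the pullback of $\langle g,dx\rangle$ under $(\xi,y)\mapsto x^*+e^y\xi$. This map pulls null sets back to null sets. By (7), the exterior derivative of the form therefore vanishes on its kernel almost everywhere.

The fields $X_i$ of Lemma 5 lie in that kernel, so the form annihilates their brackets almost everywhere. The brackets are multiples of $\partial_y$, so they vanish. Thus $\nabla Y=\varphi(\xi,Y)$ is locally solvable.

By (12), solutions continue along every piecewise smooth path in $E\setminus\{0\}$, and this set is simply connected. Hence, for each $c\in\mathbb R$, there is a unique global solution $Y_c$ with $Y_c(\xi_0)=c$.

By (12), $Y_c(\lambda\xi)=Y_c(\xi)-\log\lambda$ for $\lambda>0$. Join $\xi_0$ to $\xi/\|\xi\|$ by an arc of the unit sphere of length at most $\pi$. Then (12) and Gronwall's inequality give, for $c\neq c'$,
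$$\big|Y_c(\xi)-c+\log\|\xi\|\big|\le\pi\ell,\qquad K_1^{-1}\le\frac{Y_c(\xi)-Y_{c'}(\xi)}{c-c'}\le K_1,\tag{13}$$
where $K_1=e^{4\pi\ell^2}$.

So the equation $Y_c(\xi)=0$ has a unique root $c(\xi)$. This root is continuous in $\xi$ and lies within $\pi\ell$ of $\log\|\xi\|$. It does not change when $E$ is enlarged, because the differential equation along paths in $E$ does not change. We may therefore define $\Psi$ on all of $H_1$ by
$$\Psi(x^*+\xi)=K_1\ell e^{2\pi\ell}e^{2c(\xi)},\qquad\Psi(x^*)=0.$$
Then $0\le\Psi(x)\le K(\ell)\|x-x^*\|^2$. We claim that
$$\langle Gx,v\rangle\ge0\quad\Longrightarrow\quad\Psi(x+v)\ge\Psi(x)+\|v\|^2.\tag{14}$$

Let $v\ne0$, choose $E$ containing $x$ and $v$, and put $\xi_s=x-x^*+sv$. For $s>0$ we have $\langle G(x+sv),v\rangle\ge\mu s\|v\|^2$. Hence $\xi_s\ne0$ and, as $h\downarrow0$,
$$Y_{c(\xi_s)}(\xi_{s+h})=h\langle\varphi(\xi_s,0),v\rangle+o(h)\le-\frac{hs\|v\|^2}{\ell\|\xi_s\|^2}+o(h).$$
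By (13), the lower right Dini derivative of $c(\xi_s)$ is at least $s\|v\|^2/(K_1\ell\|\xi_s\|^2)$. That of the continuous function $\Psi(x+sv)$ is then at least $2s\|v\|^2$. This proves (14).

Now (10) and (14) give (d). By (9) and (14), $\|z_t-z_s\|^2\le\Psi(z_t)-\Psi(z_s)$ for $t<s$. Consequently, for each $p\in\Omega$,
$$\operatorname{Var}_2(z)^2\le\sup_t\Psi(z_t)\le K(\ell)(1+\ell)^2\|p-x^*\|^2.$$
Lemma 10 and the bound $\|Gp\|\le L\|p-x^*\|$ give (b).

*Step 2: cycles.* From now on, suppose that (7) fails on a set of positive measure in some $E$. Write
$$\Lambda(x,y)=\langle Gx,y-x\rangle.$$
For $x,y\in E$, this equals $\langle g(x),y-x\rangle$.

For almost every $x$, the pair $(x,Dg(x))$ lies in the support of the image of Lebesgue measure under $x\mapsto(x,Dg(x))$. Choose such a point $x_0$ at which (7) fails and $g(x_0)\neq0$. Put $M=Dg(x_0)$.

The symmetric part of $M$ is positive definite. So there are $e_1,e_2\in E\cap g(x_0)^\perp$ and $\tau>0$ with
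$$\langle Me_i,e_i\rangle=1,\qquad\langle Me_1,e_2\rangle=-\langle Me_2,e_1\rangle=\tau.$$
Put $e(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$. Then $\|e(\theta)\|\ge L^{-1/2}$ and
$$\langle Me(\theta),e(\theta+\phi)-e(\theta)\rangle=\omega(\phi):=\tau\sin\phi+\cos\phi-1.\tag{15}$$
Fix $c_0,\phi_0\in(0,1/2]$ such that $\omega(\phi)\ge c_0\phi$ on $[0,\phi_0]$.

Fix an integer $m\ge2\pi/\phi_0$, and let $p_i=x_0+\rho e(2\pi i/m)$. For small $\rho>0$,
$$\Lambda(p_i,p_{i+1})=\rho^2\big(\omega(2\pi/m)+o(1)\big)>0.$$
For the problem with $C=[p_i,p_{i+1}]$, $Q=H_1$, and $A,U,V$ the identity mappings, the limit of the algorithm is therefore $p_i$. Condition (d) would give $\Psi(p_0)<\dots<\Psi(p_m)=\Psi(p_0)$. So (d) fails.

*Step 3: a curve built from helices.* In Steps 3–5, the constants $K$ and those implied by $O(\cdot)$ depend only on $L$, $g(x_0)$, $M$, $e_1$, $e_2$, $c_0$, and $\phi_0$. Set
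$$\mathbf n=\frac{g(x_0)}{\|g(x_0)\|^2},\qquad\Pi_xv=v-\frac{\langle g(x),v\rangle}{\langle g(x),\mathbf n\rangle}\mathbf n.$$
On a fixed ball about $x_0$, the operator $\Pi_x$ is Lipschitz in $x$ and has range $E\cap g(x)^\perp$. Also $\Pi_{x_0}e(\theta)=e(\theta)$.

Fix $\beta\in(1,2]$, $\lambda\ge2$, and $\eta>0$, with $\beta-1$, $1/\lambda$, and $\eta$ sufficiently small in terms of these constants. By the choice of $x_0$, there is $\rho_0>0$ for which the closed set
$$Z=\big\{y\in\mathcal B(x_0,\eta):\|g(y+w)-g(y)-Mw\|\le\eta\|w\|\ \text{ whenever }\|w\|\le\rho_0\big\}$$
has positive measure in $E$. Finally, take $\rho>0$ sufficiently small compared with $\eta$ and $\rho_0$. For $k\ge1$ put
$$a_k=\rho\sqrt{\beta-1}\,\lambda^{-k},\qquad\nu_k=\rho^{-2}(\beta\lambda^2)^k,\qquad\text{so that}\quad a_k^2\nu_k=(\beta-1)\beta^k.\tag{16}$$

For $x\in\mathcal B(x_0,2\eta)\subset E$ and $s\in[0,\rho^2]$, define
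$$\Gamma_0(s)=x+s\mathbf n,\qquad\Gamma_k(s)=\Gamma_{k-1}(s)+a_k\Pi_{\Gamma_{k-1}(s)}e(\nu_ks).\tag{17}$$
All these points lie within $K\rho\le\min\{\eta,\rho_0\}$ of $x$. The curves converge uniformly to a curve $\Gamma$, which is jointly continuous in $(s,x)$.

For fixed $s$, the mapping $x\mapsto\Gamma(s)-x$ has norm at most $\eta$. Its Lipschitz constant is at most $\prod_k(1+Ka_k)-1\le1/2$. By the contraction principle, the image of $x\mapsto\Gamma(s)$ contains $Z$. This mapping is $2$-Lipschitz, so the preimage of $Z$ has measure at least $2^{-\dim E}|Z|$. By Fubini's theorem, we can fix $x$ so that
$$\Sigma=\{s\in[0,\rho^2]:\Gamma(s)\in Z\}$$
has positive measure.

*Step 4: the curve is ordered.* We show that
$$\Lambda(\Gamma(s),\Gamma(s+h))>0\qquad\text{for }s\in\Sigma,\quad 0<h\le\rho^2-s.\tag{18}$$
Put $m_k=\min\{1,\nu_kh\}$ and $d_k=\|\Gamma_k(s+h)-\Gamma_k(s)\|$. By (17), $d_k\le(1+Ka_k)d_{k-1}+Ka_km_k$. Hence
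$$d_k\le K\Big(h+\sum_{j\le k}a_jm_j\Big),\qquad\sum_ka_kd_{k-1}\le K\rho h+\frac K\lambda\sum_ja_j^2m_j.\tag{19}$$

Fix $k$, and write
$$p=\Gamma_{k-1}(s),\qquad p'=\Gamma_{k-1}(s+h),\qquad v=\Gamma_k(s)-p,\qquad v'=\Gamma_k(s+h)-p'.$$
Since $v\perp g(p)$ and $v'\perp g(p')$,
$$\begin{aligned}\Lambda(p+v,p'+v')-\Lambda(p,p')={}&\langle g(p+v)-g(p),v'-v\rangle\\&+\langle g(p+v)-g(p),p'-p\rangle+\langle g(p)-g(p'),v'\rangle.\end{aligned}\tag{20}$$
The last two terms are $O(a_kd_{k-1})$.

The points $p$ and $p+v$ lie within $Ka_k\le\rho_0$ of $\Gamma(s)\in Z$. Using also the Lipschitz dependence of $\Pi$, we obtain
$$\begin{aligned}g(p+v)-g(p)&=a_k\big(Me(\nu_ks)+O(\eta)\big),\\ v'-v&=a_k\big(e(\nu_ks+\nu_kh)-e(\nu_ks)+O(\eta m_k+d_{k-1})\big).\end{aligned}$$
By (15), the right side of (20) therefore equals $a_k^2\omega(\nu_kh)+O(\eta a_k^2m_k+a_kd_{k-1})$. Moreover, $\Lambda(\Gamma_0(s),\Gamma_0(s+h))=h(1+O(\eta))$. Summing over $k$ and using (19), we get
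$$\Lambda(\Gamma(s),\Gamma(s+h))\ge h+\sum_ka_k^2\omega(\nu_kh)-K\Big(\eta+\frac1\lambda\Big)\Big(h+\sum_ka_k^2m_k\Big).\tag{21}$$

Let $j\ge1$ be the least index with $\nu_jh>\phi_0$. By (16), $\sum_{k<j}a_k^2\nu_k=\beta^j-\beta$. Since $c_0\beta\le1$, it follows that
$$h+\sum_{k<j}a_k^2\omega(\nu_kh)\ge c_0\beta^jh,\qquad h+\sum_{k<j}a_k^2m_k\le\beta^jh.$$
For the remaining indices,
$$\sum_{k\ge j}a_k^2\le2a_j^2\le\frac{2(\beta-1)}{\phi_0}\beta^jh.$$
Thus the right side of (21) is at least $\beta^jh\,[c_0-K(\beta-1+\eta+1/\lambda)]$. This is positive by our choice of parameters, which proves (18).

*Step 5: the curve oscillates.* Take $h=\pi/\nu_k$. The $k$th helix contributes to $\Gamma(s+h)-\Gamma(s)$ a vector of norm at least $a_k(2L^{-1/2}-K\eta)$. The later helices contribute $O(a_k/\lambda)$.

Since $a_j\nu_j/\nu_k=a_k(\beta\lambda)^{j-k}$, estimate (19) gives $d_{k-1}=O(h+a_k/\lambda)$. Also $h/a_k\to0$. Hence, for all large $k$, uniformly in $s$,
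$$\|\Gamma(s+h)-\Gamma(s)\|\ge L^{-1/2}a_k.$$

Fix $r$ with $2<r<2+\log\beta/\log\lambda$. Then $\nu_ka_k^r\to\infty$.

Let $\Sigma'\subset\Sigma$ have positive measure. For small $h$ we have $|\Sigma'\cap(\Sigma'-h)|\ge|\Sigma'|/2$. A maximal $2h$-separated subset of this intersection yields at least $|\Sigma'|/(8h)$ disjoint intervals of length $h$ with both endpoints in $\Sigma'$. Letting $k\to\infty$, we see that $\Gamma$ has infinite $r$-variation on $\Sigma'$.

Choose infinitely many subsets of $\Sigma$ of positive measure, each lying to the left of the next. In each of them, pick a finite increasing sequence along which the $r$th powers of the increments of $\Gamma$ sum to at least $1$. Concatenating these gives $s_1<s_2<\cdots$ in $\Sigma$. The points $p_n=\Gamma(s_n)$ converge to a point $p_\infty$ of the curve, and by (18),
$$\Lambda(p_j,p_n)>0\quad(j<n\le\infty),\qquad\sum_n\|p_{n+1}-p_n\|^r=\infty.\tag{22}$$

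*Step 6: realization by a split feasibility problem.* Put
$$g_n=Gp_n,\qquad\epsilon_n=\tfrac12\inf_{j>n}\Lambda(p_n,p_j),\qquad l_n(x)=\epsilon_n-\langle g_n,x-p_n\rangle.$$
By (22), $\epsilon_n>0$, and $l_j(p_n)<0$ for $j<n\le\infty$. Let $\delta=1/2$. For $b_n>0$, set
$$\theta_n=\frac{b_n\epsilon_n}{1+b_n^2\|g_n\|^2},\qquad p_n'=p_n+\theta_nb_ng_n,\qquad t_n=\delta\theta_nb_n.$$
Choose the $b_n$ successively so small that $t_1\le\bar t$, $t_n\le t_{n-1}/2$, and
$$l_j(p_n')\le0,\qquad b_nl_n(p_j')\le\theta_j\qquad\text{for all }j<n.\tag{23}$$

Take $H_2,A,C,U,V$ as in the statement, and let
$$Q=\{(x,y)\in H_1\times\mathbb R:y\ge b_nl_n(x)\text{ for all }n\}.$$
The problem is consistent, because $Ap_\infty\in Q$.

The projection of $(p_n,0)$ onto the $n$th half-space is $(p_n',\theta_n)$. By (23), this point belongs to $Q$, so it equals $P_QAp_n$. Hence
$$Fp_n=\delta A^*(I-P_Q)Ap_n=-t_nGp_n,$$
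which means that $z_{t_n}=p_n$. By (22) and Lemma 10, $\operatorname{Var}_r(x)=\infty$. ∎

**Remark 12.** If $3\le\dim H_1<\infty$, it suffices to test (7) for $E=H_1$, since Step 1 then needs no other subspace.

If $\dim H_1\le2$, then $\operatorname{Var}_2(x)<\infty$ for every $G$ and every consistent problem. Indeed, the path is constant if $p^\dagger=x^*$. Otherwise, take $\xi_0$ in the direction of $p^\dagger-x^*$. Condition (7) holds automatically, so Step 1 applies on the convex set $\{\xi:\langle\xi,\xi_0\rangle>0\}$. This set contains $z_t-x^*$ for small $t$, and $z$ is Lipschitz for $t$ bounded away from $0$.

**Corollary 13.** *Suppose that $\dim H_1\ge3$ and that $f$ is affine. Then the conditions of Theorem 11 hold if and only if the linear part $G_1$ of $G$ is self-adjoint.*

*Proof.* Self-adjointness implies (7). Conversely, suppose that $\langle G_1v,w\rangle\ne\langle G_1w,v\rangle$. As $G$ is onto, there is $x$ such that $Gx$ is nonzero and orthogonal to $v$ and $w$. Then (7) fails near $x$ in $E=\operatorname{span}\{x,Gx,v,w\}$. ∎

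For example, take $H_1=\mathbb R^3$, $B=I$, $\zeta=1$, and $f(x)=\kappa(x_2,-x_1,0)$. However small $\kappa>0$ is, some convex set $Q\subset\mathbb R^4$ gives the algorithm infinite $r$-variation for an $r>2$.

The problem in Step 6 was tailored to $G$. We now fix the problem and shift $G$ instead.

**Theorem 14.** *Let $H_1$ be separable.*

*(a) Suppose that $G=S-D$, where $S$ is self-adjoint and strongly positive and $D$ is Lipschitz compact. Then, for every consistent split problem and every nondegenerate Gaussian measure on $H_1$, almost every $u$ satisfies*
$$\operatorname{Var}_r(x(u))<\infty\quad\text{for all }r>2.$$

*(b) Suppose that $\dim H_1=d<\infty$, and fix a consistent split problem. Then $N_\varepsilon(x(u))=O(\varepsilon^{-2})$ for almost every $u$. For $2<r\le d+2$, the set $\{u:\operatorname{Var}_r(x(u))=\infty\}$ has Hausdorff dimension at most $d+2-r$. For $r>d+2$, it is empty.*

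*(c) Suppose that $f$ is affine, and let $G_1$ be the linear part of $G$. Then the conclusion of (a) holds if and only if $G_1-G_1^*$ is compact.*

In particular, (a) applies whenever $B$ is self-adjoint and $f$ is Lipschitz compact.

*Proof.* By Lemma 10 and (6), we may work with $z(u)$ in place of $x(u)$.

*Step 1: small perturbations.* Let $S$ be self-adjoint and strongly positive with coefficient $\gamma$. Let $R$ be $\eta$-Lipschitz, with $\eta<\gamma/4$. Denote by $J_tw$ the solution of (8) with $S-R$ in place of $G$ and $w$ in place of $u$.

We claim that $\operatorname{Var}_q(\{J_tw\})$ is bounded on bounded sets of $w$ in each of two cases:

- $q=2$ and $\eta=0$;
- $q>2$ and $\eta/\gamma$ is sufficiently small in terms of $q$.

Put
$$\Delta(a,b)=\tfrac12\langle(S-R)a+(S-R)b-2w,\ b-a\rangle.$$
If $a=J_sw$ and $b=J_tw$ with $t\le s$, then (9) gives $\Delta(a,b)\ge\frac\gamma4\|b-a\|^2$. For three points $a,b,c$ of the path, in order of decreasing $t$, self-adjointness of $S$ gives
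$$\begin{aligned}\Delta(a,b)+\Delta(b,c)-\Delta(a,c)&=\tfrac12\langle Rc-Rb,b-a\rangle-\tfrac12\langle Rb-Ra,c-b\rangle\\&\le\eta\|b-a\|\,\|c-b\|\le\frac{2\eta}\gamma\big(\Delta(a,b)+\Delta(b,c)\big).\end{aligned}$$

Define $\chi\in[0,1)$ by $2^{-\chi}=1-2\eta/\gamma$. By induction, for ordered points $a_0,\dots,a_{2^m}$ of the path, with repetitions allowed,
$$\sum_i\|a_{i+1}-a_i\|^2\le\frac4\gamma\,2^{m\chi}\Delta(a_0,a_{2^m}).$$
By (9), the last factor is bounded on bounded sets of $w$. This settles the case $\eta=0$.

In general, $n$ fluctuations can be included in such a sequence with $2^m\le4n$. Hence $n\varepsilon^2\le Kn^\chi$, and so $N_\varepsilon\le K'\varepsilon^{-2/(1-\chi)}$. By (6), the claim holds once $2/(1-\chi)<q$.

*Step 2: perturbations of finite rank.* Suppose that $G=S-R-D_0$, where $S$, $R$, and $q$ are as in the claim of Step 1, and $D_0$ is Lipschitz with values in a $k$-dimensional subspace $E$. We construct a locally finite measure $\sigma$ on $E$ such that
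$$\varepsilon^{q+k}N_\varepsilon(z(u))\le K\sigma(\mathcal B(u,K\varepsilon))\qquad(u\in E,\ \varepsilon>0).\tag{24}$$

For $w\in E$, let $\psi_t(w)$ be the $q$th power of the $q$-variation of $\{J_\tau w\}$ on $(0,t]$. It is nondecreasing and left-continuous in $t$, and lower semicontinuous in $w$. Its Stieltjes measure $m_w$ on $(0,\bar t\,)$ satisfies
$$m_w([t,s))=\psi_s(w)-\psi_t(w)\ge\|J_sw-J_tw\|^q.\tag{25}$$

For $u,w\in E$, define
$$\Theta_tw=w-D_0J_tw,\qquad w_t(u)=u+D_0z_t(u).$$
By (8), these mappings of $E$ are mutually inverse, and $J_tw=z_t(\Theta_tw)$. By Lemma 7, the mappings $J_t$, $z_t$, $\Theta_t$, and $w_t$ are Lipschitz and bounded on bounded sets, uniformly in $t$.

Let $\sigma$ be the image of the measure $m_w(dt)\,dw$ under $(t,w)\mapsto\Theta_tw$. If $\Theta_tw$ lies in a bounded set, so does $w$. Hence $\sigma$ is locally finite, by Step 1.

Fix $u$, and abbreviate $w_\tau=w_\tau(u)$. Consider an $\varepsilon$-fluctuation of $z(u)$ on $[t,s]$. By increasing $t$, we may assume that $\|z_\tau(u)-z_s(u)\|\le\varepsilon$ for $\tau\in[t,s]$, with equality at $\tau=t$. Since $u=\Theta_sw_s$,
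$$\varepsilon\le\|z_t(\Theta_sw_s)-z_t(\Theta_tw_s)\|+\|J_tw_s-J_sw_s\|\le K\|J_tw_s-J_sw_s\|.$$
So there is a constant $c>0$ such that $\|J_tw-J_sw\|\ge c\varepsilon$ for all $w\in\mathcal B(w_s,c\varepsilon)\subset E$. By (25), the cylinder $[t,s)\times\mathcal B(w_s,c\varepsilon)$ has measure at least $c'\varepsilon^{q+k}$, with $c'>0$ constant.

For $(\tau,w)$ in this cylinder,
$$\|\Theta_\tau w-u\|\le K\|w-w_\tau\|\le K\big(\|w-w_s\|+\|w_s-w_\tau\|\big)\le K'\varepsilon.$$
Different fluctuations give disjoint cylinders, and all of them are mapped into $\mathcal B(u,K'\varepsilon)$. This proves (24).

*Step 3: proof of (b).* Apply (24) with $S=I$, $R=0$, $D_0=I-G$, $E=H_1$, and $q=2$. By Lemma 6, for $0\le\alpha\le d$,
$$N_\varepsilon(z(u))=O\big(\varepsilon^{-(d+2-\alpha)}\big)$$
outside a set of zero $\alpha$-dimensional Hausdorff measure. In view of (6), the three assertions follow by taking $\alpha=d$, $\alpha\downarrow d+2-r$, and $\alpha=0$, respectively.

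*Step 4: proof of (a).* Fix $q>2$. Let $E$ be spanned by the first $k$ vectors of an orthonormal eigenbasis of the covariance operator. Since $D$ is Lipschitz compact, we can choose $k$ so that the Lipschitz constant of $(I-P_E)D$ is as small as Step 1 requires.

For $u''\in E^\perp$, apply (24) to $G-u''$, with $R=(I-P_E)D+u''$ and $D_0=P_ED$. By Lemma 6 and (6), for Lebesgue-almost every $u'\in E$, the path $z(u'+u'')$ has finite $r$-variation for all $r>q$.

The Gaussian measure is the product of an absolutely continuous measure on $E$ and a measure on $E^\perp$. The function $u\mapsto\operatorname{Var}_r(z(u))$ is lower semicontinuous, and hence Borel. Fubini's theorem, applied along a sequence $q\downarrow2$, proves (a).

*Step 5: proof of (c).* Put $S=(G_1+G_1^*)/2$ and $W=(G_1-G_1^*)/2$. If $W$ is compact, then (a) applies. Suppose that it is not. After translating $u$, we may assume that $G=G_1$.

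The compressions of $W$ to closed subspaces of finite codimension differ from $W$ by operators of finite rank. Their norms are therefore bounded below. So there is $\tau>0$ such that each of these subspaces contains a pair $e,e'$, orthonormal for $\langle S\cdot,\cdot\rangle$, with $\langle We,e'\rangle\ge\tau$. Rotating $e'$ continuously to $-e'$, while keeping the pair orthonormal, gives any prescribed value in $[0,\tau]$.

We can choose such pairs successively, each orthogonal to the earlier ones for both $\langle G\cdot,\cdot\rangle$ and $\langle G^*\cdot,\cdot\rangle$. Now consider any sequence of real matrices of even order whose numerical ranges lie in the sector $\{w\ne0:|\arg w|\le\arctan\tau\}$. Put the skew part of each matrix in normal form relative to its symmetric part. It becomes a direct sum of $2\times2$ blocks with entries of modulus at most $\tau$. Hence all these matrices can be realized by the form $\langle G\cdot,\cdot\rangle$, on subspaces that are mutually orthogonal in the same two senses.

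Let $a=(2/\pi)\arctan\tau$. Write $(1-w)^a=\sum_{j\ge0}c_jw^j$, and set $c_j=0$ for $j<0$. For $v\in\mathbb C^n$,
$$\sum_{l,j}c_{l-j}v_l\bar v_j=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\theta})^a\Big|\sum_lv_le^{-il\theta}\Big|^2d\theta.$$
So the matrices $(c_{l-j})_{l,j\le n}$ have the required numerical ranges. For $n=2,4,8,\dots$, we obtain vectors $v_1^n,\dots,v_n^n$ with $\langle Gv_l^n,v_j^n\rangle=c_{l-j}$.

These satisfy $\|v_l^n\|\ge L^{-1/2}$. For $m\le n$, they also satisfy
$$\mu\Big\|\sum_{l\le m}v_l^n\Big\|^2\le\sum_{j=0}^{m-1}(m-j)c_j=O(m^{1-a}),$$
because the middle sum is the coefficient of $w^{m-1}$ in $(1-w)^{a-2}$.

Fix $r$ with $2<r<2/(1-a)$. List the vectors $n^{-1/r}v_l^n$, block after block, as $h_1,h_2,\dots$. Then $\sum h_l$ converges, $\sum\|h_l\|^r=\infty$, and $\langle Gh_l,h_j\rangle=0$ for $l<j$.

Put $y_n=\sum_{l>n}h_l$ and $u=Gy_0$. Let $P_n$ be the projection onto the closed span of $\{h_l:l>n\}$. Then $P_ny_n=y_n$ and $P_n(u-Gy_n)=0$.

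With $b_n=4^{-n^2}$, consider the consistent problem
$$H_2=C=H_1,\quad Q=\{0\},\quad U=I,\quad V=I,\quad\delta=1,\quad A=\Big(\sum_{n\ge1}b_n(I-P_n)\Big)^{1/2}.$$
Here $F=A^2$ commutes with $P_n$. It is at least $b_n$ on the kernel of $P_n$, and at most $2b_{n+1}$ on its range.

For large $n$, put $t_n=\sqrt{b_nb_{n+1}}$ and $z^n=z_{t_n}(u)$. These points are bounded, and $Fz^n=t_n(u-Gz^n)$. Therefore
$$\|(I-P_n)z^n\|+\|P_n(u-Gz^n)\|=O(4^{-n}).$$
It follows that
$$\mu\|P_nz^n-y_n\|\le\|P_nG(P_nz^n-y_n)\|=O(4^{-n}).$$
So $\|z^n-y_n\|=O(4^{-n})$, and hence $\operatorname{Var}_r(z(u))=\infty$.

For this problem $z_t(\cdot)$ is linear. The shifts with finite $r$-variation therefore form a Borel linear subspace, which does not contain $u$. Add an independent standard normal multiple of $u$ to any nondegenerate Gaussian vector. The sum is a nondegenerate Gaussian vector, and it lies in that subspace with probability zero. So the conclusion of (a) fails. ∎

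**Remark 15.** The number $2$ in Theorem 14(a) cannot be lowered. On $\ell^2$, take $G=I$, $A=\operatorname{diag}(2^{-n})$, and the other data as in Step 5. The $n$th coordinate of $z_t(u)$ is $tu_n/(t+4^{-n})$. It changes by $u_n/3$ on $[4^{-n}/2,\,2\cdot4^{-n}]$. So finite $r$-variation of $z(u)$ forces $u\in\ell^r$, and the same holds for $x_t(u)=z_{t/(1-t)}(u)$. For $r<2$, $\ell^r$ is a proper subspace, and it is null for a suitable Gaussian measure as above.

Finally, the same conclusions hold for the single-step form of the algorithm.

**Corollary 16.** *For a consistent split problem, let $y_{k+1}=\Phi_{t_k}y_k$, where $y_1\in H_1$, $t_k=\bar t\,k^{-a}$, and $0<a<1$. For $r\ge2$, $\operatorname{Var}_r(y)<\infty$ if and only if $\operatorname{Var}_r(x)<\infty$. Also, $N_\varepsilon(y)=O(\varepsilon^{-2})$ if and only if $N_\varepsilon(x)=O(\varepsilon^{-2})$.*

*Proof.* For $p\in\Omega$ we have $\|y_{k+1}-p\|\le(1-\mu t_k/2)\|y_k-p\|+t_k\|Gp\|$, so $y$ is bounded. The steps $d_k=\|y_{k+1}-y_k\|$ satisfy
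$$d_k\le(1-\mu t_k/2)d_{k-1}+Kt_k/k.$$
Since $kt_k\to\infty$, induction gives $d_k=O(1/k)$.

Put $w_k=y_k-x_{t_k}$. Remark 9 gives $\|w_k\|\le2d_k/(\mu t_k)=O(k^{a-1})$. By the proof of Lemma 10, $x$ has length $O(1/k)$ on $[t_{k+1},t_k]$. Hence, for $j<k$,
$$\|w_j-w_k\|^2\le K\min\{j^{a-1},\log(k/j)\}^2\le K'(j^{a-1}-k^{a-1}).$$
Thus $\operatorname{Var}_2(w)<\infty$.

The function equal to $x_{t_k}-x_t$ on $(t_{k+1},t_k]$ also has finite $2$-variation, because $\sum k^{-2}<\infty$. So the step function with values $y_k$ differs from $x$ by a function of finite $2$-variation. Both assertions follow. ∎

Two questions are left open. We have not determined the exact critical exponent of a nonintegrable $G$; for $H_1=\mathbb R^d$ with $d\ge3$, our theorems place it in $(2,d+2]$. We also do not know whether $\operatorname{Var}_2(x(u))$ itself is finite for almost every $u\in\mathbb R^d$.

## References

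[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] H.-K. Xu, "Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces," *Inverse Problems*, vol. 26, Article ID 105018, 2010.

[4] F. Guo, S. M. Kang, and Y. C. Kwun, "An implicit algorithm for the split fixed point and convex feasibility problems," 2013.

[5] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[6] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

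[7] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[8] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

[9] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[10] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[11] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[12] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517, 2016.

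[13] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[14] P. Firmino and L. Leuştean, "Quantitative results on a generalized viscosity approximation method," arXiv:2512.09968, 2025.

[15] M. Feischl, "Inf-sup stability implies quasi-orthogonality," arXiv:2008.12198, 2020.

[16] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919, 2026.

[17] T. Gantumur, "Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods," arXiv:2609.16265, 2026.

[18] H. S. Houthakker, "Revealed preference and the utility function," *Economica*, vol. 17, pp. 159–174, 1950.

[19] L. Hurwicz and M. K. Richter, "Ville axioms and consumer theory," *Econometrica*, vol. 47, pp. 603–619, 1979.

[20] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, vol. 60, pp. 383–396, 1954.

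[21] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

[22] A. Jiménez-Vargas, J. M. Sepulcre, and M. Villegas-Vallecillos, "Lipschitz compact operators," *Journal of Mathematical Analysis and Applications*, vol. 415, pp. 889–901, 2014.

[23] F. Rampazzo and H. J. Sussmann, "Commutators of flow maps of nonsmooth vector fields," *Journal of Differential Equations*, vol. 232, pp. 134–175, 2007.

[24] S. Simić, "Lipschitz distributions and Anosov flows," *Proceedings of the American Mathematical Society*, vol. 124, pp. 1869–1877, 1996.

[25] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
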